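# Distributed Optimization with Sparse Affine Constraints and Independent Data: Average Error Bounds without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— This work studies how accurately a large network can follow the minimizer of a sum of smooth, strongly convex costs under sparse affine constraints. Existing guarantees deteriorate with the smallest nonzero singular value of the constraints and with the spectral gaps of the sub-networks. We show that neither quantity is needed when the agents' data are independent, their distribution is fixed, and the error is averaged over agents. Suppose the coefficients are bounded integers, or independent bounded random numbers with bounded densities, and the combination weights are bounded below. For Gaussian data, the unmodified dual coupled diffusion algorithm then has steady-state error $O(\bar S/\log(1/\alpha))$ on every network of every size. Here $\bar S$ is the average number of dual variables per agent and $\alpha$ is the drift per iteration. The square root of this bound holds for arbitrary bounded independent data. The logarithm is sharp for this algorithm, and the variant that ignores sparsity has no such guarantee. For arbitrary real coefficients and Gaussian data, $K$ agents that know the model reach error $O(\bar S\log K/T)$ with $T$ rounds of unrestricted messages. The factor $\log K$ is removed on planar networks, and on all networks for quadratic costs with randomly signed homogeneous constraints. The order $\bar S/T$ is optimal.**

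## I. Introduction

We consider $K$ agents whose variables $w_k\in\mathbb R^{Q_k}$ are tied together by $E$ affine constraints:

$$\begin{aligned}\underset{w_1,\dots,w_K}{\text{minimize}}\quad&\mathcal J(w;\theta)\triangleq\sum_{k=1}^K J_k(w_k;\theta_k)\\ \text{subject to}\quad&\sum_{k\in\mathcal C_e}B_{e,k}w_k=b_e,\qquad e=1,\dots,E.\end{aligned}\tag{1}$$

Constraint $e$ has $S_e$ rows and is handled by a sub-network $\mathcal C_e$ of $N_e$ agents. The vector $\theta_k$ holds the current data of agent $k$, such as a local price or target.

Alghunaim, Yuan and Sayed [1] introduced dual coupled diffusion for this problem. Each agent stores and exchanges multipliers only for its own constraints, and their motivation was that large sparse problems should then become easier. An iteration is certainly cheap. However, the known bounds on the number of iterations depend on eigenvalues that can tend to zero exponentially in $K$, even when every agent has at most two constraints. This work asks whether sparsity gives scalability without any assumption on these eigenvalues.

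**Notation.** We use $\mathrm{col}\{\cdot\}$ for stacking and $\mathrm{blkdiag}\{\cdot\}$ for block diagonal matrices. The pseudoinverse and Frobenius norm of $X$ are $X^\dagger$ and $\|X\|_F$, and $\|x\|_X^2=x^{\mathsf T}Xx$. The orthogonal projector onto $U$ is $\Pi_U$, and $U\ominus U'$ is the orthogonal complement of $U'$ in $U$. The hop distance between agents is $d(k,\ell)$.

### A. Problem Formulation

Let $B$ be the matrix of the whole constraint system. Let $\mathcal E_k=\{e:k\in\mathcal C_e\}$, which we take to be nonempty. We measure sparsity by the average number of scalar dual variables per agent:

$$\bar S\triangleq N/K,\qquad N\triangleq\sum_{e=1}^E N_eS_e.\tag{2}$$

A bound on $\bar S$ still allows arbitrarily large sub-networks.

**Assumption 1.** (**Costs**): *Each $J_k(\cdot;\theta_k)$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient. For all $w_k,\theta_k,\theta_k'$,*

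$$\|\nabla J_k(w_k;\theta_k)-\nabla J_k(w_k;\theta_k')\|\le\|\theta_k-\theta_k'\|.\tag{3}$$

■

**Assumption 2.** (**Network and constraints**): *The network is undirected and connected, and so is each $\mathcal C_e$. Each sub-network has a symmetric, doubly stochastic, primitive combination matrix $A_e$ whose off-diagonal entries are supported on its links. The constraints are feasible, and $\|\mathrm{col}\{B_{e,k}\}_{e\in\mathcal E_k}\|\le\beta$ for every $k$.* ■

**Assumption 3.** (**Data**): *The data $\theta^i=\mathrm{col}\{\theta_k^i\}$ at iteration $i$ have the same distribution for all $i$. A vector $\theta$ with this distribution satisfies one of the following.*

*(a) $\operatorname{Var}f(\theta)\le\sigma^2$ for every 1-Lipschitz function $f$. In this case put $\gamma=1$.*

*(b) The blocks $\theta_k$ are independent, and each takes values in a set of diameter at most $\sigma$. In this case put $\gamma=1/2$.* ■

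By the Gaussian Poincaré inequality, (a) includes every Gaussian vector with covariance at most $\sigma^2I$. Case (b) includes discrete data. The means are arbitrary and may differ across agents. Dependence over time is also arbitrary. It enters only through a number $\alpha>0$ satisfying

$$\limsup_{n\to\infty}\frac1{nK}\sum_{i<n}\mathbb E\|\theta^{i+1}-\theta^i\|^2\le\alpha\sigma^2.\tag{4}$$

For instance, if scalar data change only once every $T$ iterations, we can take $\alpha=2/T$.

Let $w^\star(\theta)$ solve (1), and let $w_i$ be the stacked iterate of an algorithm. Its steady-state mean-square deviation per agent is

$$\mathrm{MSD}\triangleq\limsup_{n\to\infty}\frac1{nK}\sum_{i<n}\mathbb E\|w_i-w^\star(\theta^i)\|^2.\tag{5}$$

**Example 1. (Sparse but ill-conditioned constraints)** Flow conservation on a ring reads $w_{k+1}=w_k$. The smallest positive eigenvalue of $BB^{\mathsf T}$ is then of order $K^{-2}$. A chain of unstable dynamics, $w_1=0$ and $w_{k+1}=2w_k$, has a positive eigenvalue no larger than $4^{1-K}$. Both systems have $\bar S\le2$ and small integer coefficients. ■

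### B. Related Work and Main Contributions

Convergence of dual coupled diffusion was stated in [1] and proved in [2]. Under a rank condition, [2] gives a linear rate governed by the constraint singular values and the sub-network spectral gaps. For one network-wide constraint, [3] obtains optimal worst-case complexity in terms of the corresponding condition numbers, and [4], [5] treat mixed constraints. Tracking bounds for time-varying consensus problems likewise involve the spectral gap [6], [7]. The locality results [8]–[10] show that sensitivity decays with distance, at a rate that again depends on spectral bounds. Sublinear primal-dual bounds avoid these eigenvalues but involve the size of the multipliers, which can be exponential in Example 1.

For the special case of averaging, bounds that use the distribution of eigenvalues in place of the gap are known on geometric networks [11], [12]. We know of no such guarantee for general sparse constraints and nonlinear costs.

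The contributions are as follows.

(a) Under Assumptions 1–3, we bound the MSD of dual coupled diffusion through the *number* of small eigenvalues, however small they are (Theorem 1).

(b) For bounded integer or generic coefficients, and combination weights bounded below, we obtain $\mathrm{MSD}=O\big(\sigma^2(\bar S/\log(1/\alpha))^\gamma\big)$, uniformly over all networks (Theorem 2). For flow and resource-allocation constraints the rate is polynomial in $\alpha$.

(c) For Gaussian data, the logarithm is sharp for this algorithm. The unstructured variant used for comparison in [1] can have error of order $\sigma^2$ for every small $\alpha$, even with perfect mixing (Theorem 3).

(d) Under Assumption 3(a), we determine the best worst-case error of unrestricted $T$-round procedures with arbitrary real coefficients, up to a factor $\log K$. We determine it up to constants for planar networks, and for quadratic costs with randomly signed homogeneous constraints (Theorem 4).

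These are average-case statements, so they do not conflict with the lower bounds in [3].

Several tools come from elsewhere. Counting small eigenvalues through an integer determinant is Lück's argument [13], which Elek [14] used to estimate Betti numbers locally. The symmetry argument in Lemma 5 adapts an idea of Chatterjee for spin glasses [15]. Lemma 2 is a perturbed form of the primal-dual bound in [1], and moving reference points are standard in online optimization [16].

## II. Algorithm Development

### A. Dual Coupled Diffusion

We run the recursion of [1] with the current cost at every iteration. Let $\bar a_{e,\ell k}$ be the entries of $\frac12(I+A_e)$.

**Algorithm** (Dual Coupled Diffusion [1])

Fix arbitrary $w_{k,-1}$ and $y^e_{k,-1}=\psi^e_{k,-1}$. For $i\ge0$, agent $k$ performs (6a), followed by (6b)–(6d) for each $e\in\mathcal E_k$:

$$w_{k,i}=w_{k,i-1}-\mu_w\nabla J_k(w_{k,i-1};\theta_k^i)-\mu_w\sum_{e\in\mathcal E_k}B_{e,k}^{\mathsf T}y^e_{k,i-1}\tag{6a}$$

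$$\psi^e_{k,i}=y^e_{k,i-1}+\mu_y\big(B_{e,k}w_{k,i}-b_e/N_e\big)\tag{6b}$$

$$\phi^e_{k,i}=\psi^e_{k,i}+y^e_{k,i-1}-\psi^e_{k,i-1}\tag{6c}$$

$$y^e_{k,i}=\sum_{\ell\in\mathcal C_e}\bar a_{e,\ell k}\phi^e_{\ell,i}\tag{6d}$$

Only dual quantities cross the links. The agents need no knowledge of the data distribution.

### B. Network Form

Stack the dual copies into vectors $y_i,\psi_i,\phi_i\in\mathbb R^N$, with blocks indexed by $(e,k)$. Define $\mathcal B$ and $b$ by $(\mathcal Bw)_{e,k}=B_{e,k}w_k$ and $b_{e,k}=b_e/N_e$. Then $\|\mathcal B\|\le\beta$. Put

$$\mathcal L\triangleq\tfrac12\big(I-\mathrm{blkdiag}\{A_e\otimes I_{S_e}\}\big),\quad\mathcal G\triangleq\mathcal L(I-\mathcal L)^{-1},\quad\mathcal H\triangleq\mathcal B\mathcal B^{\mathsf T}+\mathcal L.\tag{7}$$

The spectrum of $\mathcal L$ lies in $[0,1)$. Thus $\mathcal G\succeq\mathcal L$, and these two matrices have the same eigenvectors and kernel. That kernel consists of the vectors whose copies agree within each sub-network. Consequently, $\mathcal B^{\mathsf T}\ker\mathcal L=\operatorname{range}B^{\mathsf T}$, and $w$ is feasible exactly when $\mathcal Bw-b\in\operatorname{range}\mathcal L$.

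Let $v_i=\psi_i-y_i$. Since $\phi_i=\psi_i-v_{i-1}$ and $y_i=(I-\mathcal L)\phi_i$, the algorithm becomes

$$w_i=w_{i-1}-\mu_w\nabla\mathcal J(w_{i-1};\theta^i)-\mu_w\mathcal B^{\mathsf T}y_{i-1}\tag{8a}$$

$$y_i=y_{i-1}+\mu_y(\mathcal Bw_i-b)-v_i\tag{8b}$$

$$v_i=v_{i-1}+\mathcal Gy_i,\qquad v_{-1}=0.\tag{8c}$$

In particular, $v_i\in\operatorname{range}\mathcal L$. We write $z_i=(w_i,y_i,v_i)$ and assume

$$0<\mu_w\le1/\delta,\qquad0<\mu_y<\nu/\beta^2.\tag{9}$$

With $\beta=\|\mathcal B\|$, this includes the step-size range of [1]. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\nu,\delta,\beta,\mu_w,\mu_y$.

## III. Main Results

The argument has three steps. Independent data put little variance into any fixed subspace of small dimension. The algorithm follows the solution outside one such subspace. Finally, sparsity limits the dimension of that subspace.

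Let $g^\star(\theta)=\nabla\mathcal J(w^\star(\theta);\theta)$, $\bar w=\mathbb Ew^\star$ and $\bar g=\mathbb Eg^\star$. The point $\bar w$ is feasible, and both $g^\star$ and $\bar g$ lie in $\operatorname{range}B^{\mathsf T}$.

**Lemma 1.** (**Fluctuations in a subspace**) *Under Assumptions 1 and 3, with feasible constraints, every fixed subspace $U$ of dimension at most $m$ satisfies*

$$\mathbb E\|\Pi_U(w^\star-\bar w)\|^2+\mathbb E\|\Pi_U(g^\star-\bar g)\|^2\le C\sigma^2K(m/K)^\gamma,\tag{10}$$

*where $C$ depends only on $\nu$ and $\delta$.*

**Proof:** Strong convexity, optimality over a common affine set, and (3) give

$$\|w^\star(\theta)-w^\star(\theta')\|\le\frac{\|\theta-\theta'\|}{\nu},\qquad\|g^\star(\theta)-g^\star(\theta')\|\le\Big(1+\frac\delta\nu\Big)\|\theta-\theta'\|.\tag{11}$$

Under Assumption 3(a), summing variances over an orthonormal basis of $U$ proves (10).

For case (b), we prove the following claim. Let $x(\theta)$ minimize $F(x;\theta)=\sum_kF_k(x_k;\theta_k)$ over a fixed affine set $X$. Suppose each $F_k$ is differentiable and 1-strongly convex, and changing $\theta_k$ changes $\nabla F_k$ by at most 1. Then

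$$\mathbb E\|\Pi_U(x-\mathbb Ex)\|^2\le C\sqrt{mK}.$$

After rescaling, the claim applies to $w^\star$. It also applies to $g^\star$, which minimizes $\sum_kJ_k^*(g_k;\theta_k)-\bar w^{\mathsf T}g$ over $\operatorname{range}B^{\mathsf T}$. Indeed, the conjugate $J_k^*$ is $1/\delta$-strongly convex, and changing $\theta_k$ moves its gradient by at most $\sigma/\nu$.

Let $x^0$ be the minimizer for one fixed data vector. Subtract constants so that $F_k(x_k^0;\theta_k)=0$ for all $\theta_k$. Define

$$\Phi(\theta,h)=\max_{x\in X}\big\{h^{\mathsf T}(x-x^0)-F(x;\theta)\big\}.$$

The maximizer satisfies $\|x(\theta,h)-x^0\|\le\sqrt K+\|h\|$. Taking $h=0$ proves the claim for $m\ge K$, so assume $1\le m=\dim U<K$.

Replacing $\theta_k$ by any other value decreases $\Phi$ by at most $\|x_k(\theta,h)-x_k^0\|$, as is seen by keeping the same maximizer. For $\|h\|\le\sqrt K$, the squares of these decrements sum to at most $4K$.

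We use the following fact [17, Theorems 3.1 and 6.7]. Let $Z$ be a function of independent variables, and let $Z_k$ be its infimum over the $k$th variable. If $\sum_k(Z-Z_k)^2\le\upsilon$, then $\operatorname{Var}Z\le\upsilon$ and $\mathbb P(Z-\mathbb EZ>t)\le\exp(-t^2/(2\upsilon))$. Hence $\widetilde\Phi(h)=\Phi(\theta,h)-\mathbb E\Phi(\theta,h)$ satisfies

$$\mathbb E\widetilde\Phi(h)^2\le4K,\qquad\mathbb P\big(\widetilde\Phi(h)>t\big)\le\exp\big(-t^2/(8K)\big).\tag{12}$$

The function $\Phi(\theta,\cdot)$ is convex, with 1-Lipschitz gradient $x(\theta,h)-x^0$. Applying convexity to $\Phi$ and smoothness to $\mathbb E\Phi$ gives

$$h^{\mathsf T}(x-\mathbb Ex)\le\widetilde\Phi(h)-\widetilde\Phi(0)+\tfrac12\|h\|^2.\tag{13}$$

Take a $1/2$-net of the unit sphere of $U$ with at most $5^m$ points. Set $\tau=(mK)^{1/4}\le\sqrt K$, and let $Z^+$ be the largest positive part of $\widetilde\Phi(\tau u)$ over points $u$ of the net. A union bound in (12), followed by integration, gives $\mathbb E(Z^+)^2\le8K(1+m\log5)$. By (13),

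$$\|\Pi_U(x-\mathbb Ex)\|\le\frac2\tau\big(Z^++|\widetilde\Phi(0)|\big)+\tau.$$

The second moment of the right side is at most $C(mK/\tau^2+\tau^2)=2C\sqrt{mK}$. ■

We next compare the iterates with an approximate saddle point, using the quadratic form

$$V(w,y,v)=\frac{\|w\|^2}{\mu_w}+\frac{\|y\|^2}{\mu_y}+\frac{\|v\|_{\mathcal G^\dagger}^2}{\mu_y}.\tag{14}$$

**Lemma 2.** (**Perturbed primal-dual bound**) *Suppose Assumptions 1–2 and (9) hold. Let $z^\circ=(w^\circ,y^\circ,v^\circ)$, with $y^\circ\in\ker\mathcal L$ and $v^\circ\in\operatorname{range}\mathcal L$. Define*

$$\zeta=\nabla\mathcal J(w^\circ;\theta^i)+\mathcal B^{\mathsf T}y^\circ,\qquad\rho=\mathcal Bw^\circ-b-v^\circ/\mu_y.\tag{15}$$

*Then, with $(p,q,r)=z_i-z^\circ$,*

$$\begin{aligned}V(z_i-z^\circ)-V(z_{i-1}-z^\circ)\le{}&-c\big(\|p\|^2+\|q\|_{\mathcal H}^2+\|r\|^2\big)\\&+C\big(\|\zeta\|^2+\|\rho\|^2\big)+2q^{\mathsf T}\rho.\end{aligned}\tag{16}$$

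**Proof:** Let $(p',q',r')=z_{i-1}-z^\circ$ and $\tilde g=\nabla\mathcal J(w_{i-1};\theta^i)-\nabla\mathcal J(w^\circ;\theta^i)$. From (8),

$$p-p'=-\mu_w(\tilde g+\mathcal B^{\mathsf T}q'+\zeta),\quad q-q'=\mu_y(\mathcal Bp+\rho)-r,\quad r-r'=\mathcal Gq.\tag{17}$$

Take inner products with $2p/\mu_w$, $2q/\mu_y$ and $2\mathcal G^\dagger r/\mu_y$, respectively, and add. Since $r\in\operatorname{range}\mathcal G$, the terms $q^{\mathsf T}r$ cancel. The left side of (16) therefore equals

$$-V(z_i-z_{i-1})-2p^{\mathsf T}\tilde g+2(\mathcal Bp)^{\mathsf T}(q-q')-2p^{\mathsf T}\zeta+2q^{\mathsf T}\rho.$$

The three-point identity for Bregman divergences and Assumption 1 give

$$2p^{\mathsf T}\tilde g\ge\nu\|p\|^2+\nu\|p'\|^2-\delta\|p-p'\|^2.$$

The last term is absorbed by $V(z_i-z_{i-1})$, because $\mu_w\le1/\delta$. For a fixed $\eta\in(\mu_y\beta^2/\nu,1)$,

$$2(\mathcal Bp)^{\mathsf T}(q-q')\le\frac{\mu_y\beta^2}{\eta}\|p\|^2+\frac\eta{\mu_y}\|q-q'\|^2.$$

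Apply Young's inequality to $p^{\mathsf T}\zeta$, and note that $\|r-r'\|_{\mathcal G^\dagger}^2=\|q\|_{\mathcal G}^2$. The left side of (16) is then at most $-c\,\Xi+C\|\zeta\|^2+2q^{\mathsf T}\rho$, where

$$\Xi=\|p\|^2+\|p'\|^2+\|q-q'\|^2+\|q\|_{\mathcal G}^2.$$

The first equation in (17), with $\|\tilde g\|\le\delta\|p'\|$, gives $\|\mathcal B^{\mathsf T}q\|^2\le C(\Xi+\|\zeta\|^2)$. The second gives $\|r\|^2\le C(\Xi+\|\rho\|^2)$. Together with $\mathcal L\preceq\mathcal G$, these estimates prove (16). ■

Let $m(\lambda)$ be the number of eigenvalues of $\mathcal H$ in $(0,\lambda]$ plus the corresponding number for $\mathcal L$, counted with multiplicity.

**Theorem 1.** (**Tracking bound**) *Suppose Assumptions 1–3, (4) and (9) hold. For every initialization and every $\lambda\in(0,1]$, algorithm (6) satisfies*

$$\mathrm{MSD}\le C\sigma^2\left[\Big(\frac{m(\lambda)}K\Big)^\gamma+\frac\alpha{\lambda^2}\right].\tag{18}$$

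**Proof:** Let $\mathcal F_L$ and $\mathcal F_H$ be the spans of the eigenvectors of $\mathcal L$ and $\mathcal H$ with eigenvalues greater than $\lambda$. We construct a feasible reference point that stays near the solution, while its $v$ and $y$ components move only in these subspaces. Define

$$X_0=\{x\in\ker B:\mathcal Bx\in\mathcal F_L\},\qquad Y_0=\ker\mathcal L\cap\mathcal F_H,\qquad G_0=\mathcal B^{\mathsf T}Y_0.$$

Since $\mathcal B\ker B\subseteq\operatorname{range}\mathcal L$, the codimension of $X_0$ in $\ker B$ is at most $m(\lambda)$. Also, $\ker\mathcal H=\ker\mathcal L\cap\ker\mathcal B^{\mathsf T}$. Thus $\mathcal B^{\mathsf T}$ maps $\ker\mathcal L\ominus\ker\mathcal H$ bijectively onto $\operatorname{range}B^{\mathsf T}$. The subspace $Y_0$ is cut out of this domain by at most $m(\lambda)$ equations. Hence $G_0$ has codimension at most $m(\lambda)$ in $\operatorname{range}B^{\mathsf T}$.

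Fix $\bar y\in\ker\mathcal L$ with $\mathcal B^{\mathsf T}\bar y=-\bar g$. Define $z_i^\circ$ by

$$\begin{aligned}w_i^\circ&=\bar w+\Pi_{X_0}\big(w^\star(\theta^i)-\bar w\big),\qquad v_i^\circ=\mu_y(\mathcal Bw_i^\circ-b),\\ y_i^\circ&\in\bar y+Y_0,\qquad-\mathcal B^{\mathsf T}y_i^\circ=\bar g+\Pi_{G_0}\big(g^\star(\theta^i)-\bar g\big).\end{aligned}\tag{19}$$

The point $w_i^\circ$ is feasible, so Lemma 2 applies with $\rho=0$. Its other residual obeys

$$\|\zeta_i\|\le\delta\|w_i^\circ-w^\star(\theta^i)\|+\|g^\star(\theta^i)+\mathcal B^{\mathsf T}y_i^\circ\|.$$

Applying Lemma 1 to $\ker B\ominus X_0$ and to $\operatorname{range}B^{\mathsf T}\ominus G_0$ gives

$$\mathbb E\|w_i^\circ-w^\star(\theta^i)\|^2+\mathbb E\|\zeta_i\|^2\le C\sigma^2K\big(m(\lambda)/K\big)^\gamma.\tag{20}$$

It remains to account for the motion of the reference point. Write $z_{i+1}^\circ-z_i^\circ=(\Delta w,\Delta y,\Delta v)$ and $\omega_i=\|\theta^{i+1}-\theta^i\|$. Since $\mathcal L\Delta y=0$, equations (11) and (19) yield

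$$\|\Delta w\|+\|\Delta y\|_{\mathcal H}+\|\Delta v\|\le C\omega_i.$$

Moreover, $\Delta y\in\mathcal F_H$ and $\Delta v\in\mathcal F_L$. Therefore $V(z_{i+1}^\circ-z_i^\circ)\le C\omega_i^2/\lambda$. With $(p,q,r)=z_i-z_i^\circ$, we also have

$$|q^{\mathsf T}\Delta y|\le\lambda^{-1}\|q\|_{\mathcal H}\|\Delta y\|_{\mathcal H},\qquad|r^{\mathsf T}\mathcal G^\dagger\Delta v|\le\lambda^{-1}\|r\|\|\Delta v\|.$$

Expand $V$ and use Young's inequality. With the constant $c$ of (16), this gives

$$V(z_i-z_{i+1}^\circ)-V(z_i-z_i^\circ)\le\frac c2\big(\|p\|^2+\|q\|_{\mathcal H}^2+\|r\|^2\big)+\frac{C\omega_i^2}{\lambda^2}.$$

Adding (16) and summing over $i$, we obtain

$$\sum_{i<n}\|w_i-w_i^\circ\|^2\le C\Big[V(z_{-1}-z_0^\circ)+\sum_{i<n}\big(\|\zeta_i\|^2+\lambda^{-2}\omega_i^2\big)\Big].\tag{21}$$

The first term has finite expectation. Divide by $nK$ and use (4) and (20). ■

Choosing $\lambda$ below all positive eigenvalues turns (18) into a conventional bound, with the drift divided by a squared gap. We now choose $\lambda$ independently of the network.

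**Assumption 4.** (**Combination weights**): *Each $\mathcal C_e$ has a spanning tree on whose links the entries of $A_e$ are at least $a>0$.* ■

Metropolis weights satisfy this with $a=1/(1+\text{maximum degree})$.

We call the coefficients *integer or generic* if every entry of $B$ is either a fixed integer or a random variable with density at most $D$, where $D\ge1$. Random entries must be independent of each other and of the data, and Assumption 2 must hold almost surely. We write $\mathbb E_B$ for expectation over the coefficients. For an integer matrix this expectation can be dropped, and we take $D=1$.

**Lemma 3.** (**Few small eigenvalues**) *Suppose Assumptions 2 and 4 hold.*

*(i) For integer or generic coefficients and $0<\lambda<a/2$,*

$$\mathbb E_B\,m(\lambda)\le2N\,\frac{\log(3+\beta^2)+2\log(2\mathrm eD)}{\log(a/(2\lambda))}.\tag{22}$$

*(ii) If every column of $B$ has at most two nonzero entries, each equal to $\pm1$, then $m(a/(5h^2))\le6N/h$ for every integer $h\ge1$.*

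**Proof:** Let $\Gamma$ be the block diagonal matrix formed from the incidence matrices of the spanning trees, the $e$th tensored with $I_{S_e}$. Put $X=[\mathcal B\ \ \Gamma]$. Then

$$\mathcal L\succeq\tfrac a2\Gamma\Gamma^{\mathsf T},\qquad\mathcal H\succeq\tfrac a2XX^{\mathsf T},$$

and in each inequality both sides have the same kernel. It suffices to count eigenvalues of $XX^{\mathsf T}$ and $\Gamma\Gamma^{\mathsf T}$ in $(0,t]$, where $t=2\lambda/a$. We treat $X$; the same arguments apply to $\Gamma$.

(i) Let $m'$ be this count. Since $\operatorname{tr}XX^{\mathsf T}\le N(\beta^2+2)$, the arithmetic-geometric mean inequality bounds the product of the positive eigenvalues by

$$t^{m'}\det(I+XX^{\mathsf T})\le t^{m'}(3+\beta^2)^N.$$

Choose a largest minor $f$ of $X$ that is nonzero as a polynomial in the random entries. Almost surely its size is the rank of $X$. By the Cauchy–Binet formula, the product of the positive eigenvalues is then at least $f^2$.

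The polynomial $f$ has integer coefficients and degree at most $N$, and it is affine in each variable. If it is constant, then $|f|\ge1$. Otherwise write $f=xf_1+f_0$, where $x$ is one of its variables and $f_1\not\equiv0$. The density bound implies $\mathbb E\log|x+u|\ge-\log(2\mathrm eD)$ for every real $u$. Hence

$$\mathbb E_B\log|f|\ge\mathbb E_B\log|f_1|-\log(2\mathrm eD).$$

By induction on the degree, $\mathbb E_B\log|f|\ge-N\log(2\mathrm eD)$. Taking logarithms and expectations in $f^2\le t^{m'}(3+\beta^2)^N$ proves (22).

(ii) This is a signed version of a familiar count for graph Laplacians; compare [18]. Regard the columns of $X$ with two nonzero entries as edges between rows, and consider a connected component with $n$ rows. An edge column $\xi$ joining $j$ and $j'$ satisfies $\big||x_j|-|x_{j'}|\big|\le|\xi^{\mathsf T}x|$.

Suppose $n\ge h$. Walk around a spanning tree, using each edge twice, and split the walk into at most $3n/h$ pieces of at most $h$ vertices. If $x$ vanishes at the first vertex of every piece, Cauchy–Schwarz gives $\|x\|^2\le2h^2\|X^{\mathsf T}x\|^2$. So at most $3n/h$ eigenvalues lie below $1/(2h^2)$.

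Suppose $n<h$. Change signs of coordinates so that the tree columns compute differences, and let $s$ be the sum of the absolute tree differences of $x$. If all columns are orthogonal to $\mathbf 1$, the kernel is spanned by $\mathbf 1$, and $|x_j|\le s$ for $x\perp\mathbf 1$. Otherwise some column $\xi$ has one nonzero entry or two equal ones, and $|x_j|\le s+|\xi^{\mathsf T}x|$ for all $x$. In both cases every positive eigenvalue is at least $1/n^2>1/(2h^2)$.

Since $t=2/(5h^2)<1/(2h^2)$, summing over components proves (ii). ■

**Theorem 2.** (**Size-free tracking**) *Suppose Assumptions 1–4, (4) and (9) hold.*

*(i) If the coefficients are integer or generic and $\alpha\le(a/2)^8$, then*

$$\mathbb E_B\,\mathrm{MSD}\le C\sigma^2\left(\frac{\bar S}{\log(1/\alpha)}\right)^\gamma,\tag{23}$$

*where $C$ depends only on $\nu,\delta,\beta,\mu_w,\mu_y$ and $D$.*

*(ii) If every column of $B$ has at most two nonzero entries, each equal to $\pm1$, and $\alpha\le1$, then*

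$$\mathrm{MSD}\le C\sigma^2\big(\bar S\alpha^{1/5}\big)^\gamma,\tag{24}$$

*where $C$ depends only on $\nu,\delta,\beta,\mu_w,\mu_y$ and $a$.*

**Proof:** For (i), apply Theorem 1 conditionally on $B$, with $\lambda=\alpha^{1/4}$. Then $a/(2\lambda)\ge\alpha^{-1/8}$, so (22) and Jensen's inequality bound the first term of (18). The second term is $\sqrt\alpha\le1/\log(1/\alpha)\le1$, and $\bar S\ge1$. For (ii), take $h=\lceil\alpha^{-1/5}\rceil$ and $\lambda=a/(5h^2)$. ■

Part (ii) covers network flow and resource allocation. Neither part involves $K$, a diameter, a spectral gap, a rank condition or a smallest singular value.

**Remark 1. (A single problem from a cold start)** Suppose $\theta^i=\theta$ for all $i$, and $\bar w=\bar g=0$. These means vanish, for example, when $b=0$ and the distribution of the cost is invariant under $w\mapsto-w$. Start the algorithm at zero and take $\bar y=0$. By (11) and (19), $\mathbb EV(z_0^\circ)\le C\operatorname{tr}\operatorname{Cov}(\theta)/\lambda$. Under the structural hypotheses of Theorem 2(i), use (21) with $\lambda=n^{-1/2}$ and $n\ge(2/a)^4$. The expected error per agent, averaged over the first $n$ iterations, is then at most

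$$C\sigma^2\Big(\frac{\bar S}{\log n}\Big)^\gamma+\frac{C\operatorname{tr}\operatorname{Cov}(\theta)}{K\sqrt n}.$$

In this case no size-dependent transient is needed. ■

## IV. Sharpness and Comparison with Dual Diffusion

The experiment in [1] compares (6) with *dual diffusion*, which is the same recursion applied after merging all constraints into one network-wide constraint. We now make this comparison analytically.

Except in the last paragraph of Remark 2, this section uses scalar variables, $b=0$, and $J_k=\frac12w_k^2-\theta_kw_k$. The data are redrawn independently from $\mathcal N(0,\sigma^2I)$ every $T$ iterations, so $\alpha=2/T$. We fix $\beta$ and step-sizes satisfying (9) with $\nu=\delta=1$. We also assume that all positive eigenvalues of $\mathcal L$ are at least $a$, so the sub-networks mix well.

**Lemma 4.** (**Unenforced directions**) *There is $T_0$, depending only on $\beta,\mu_w,\mu_y,a$, with the following property. If $T\ge T_0$ and $\operatorname{range}B^{\mathsf T}$ contains $m$ orthonormal vectors $u$, each satisfying*

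$$\sum_{e=1}^E\frac{\|(Bu)_e\|^2}{N_e}\le\frac1{T^2},\tag{25}$$

*then $\mathrm{MSD}\ge\sigma^2m/(4K)$.*

**Proof:** The recursion is linear. Let $M_t\theta$ be its primal iterate at time $t$ from a zero state with constant data $\theta$, and let $P=\Pi_{\ker B}$. Then $w^\star=P\theta$. Fresh data have mean zero and are independent of the state at the start of their period. Hence

$$\mathrm{MSD}\ge\frac{\sigma^2}{KT}\sum_{t<T}\|M_t-P\|_F^2.\tag{26}$$

Run the recursion from zero with $\theta=u$. Let $\rho=\Pi_{\ker\mathcal L}\mathcal Bu$, whose squared norm is the left side of (25). Apply Lemma 2 with $z^\circ=(u,0,\mu_y(\mathcal Bu-\rho))$, for which $\zeta=0$.

Write $V_t=V(z_t-z^\circ)$. Then $V_{-1}\le1/\mu_w+\mu_y\beta^2/a$. Since $\|\rho\|\le1/T$, summing (16) gives, for every $t<T$,

$$V_t+c\sum_{j\le t}\|M_ju-u\|^2\le V_{-1}+C+2\Big(\mu_y\max_{j<T}V_j\Big)^{1/2}.$$

This first bounds $\max_{j<T}V_j$, and then $\sum_{t<T}\|M_tu-u\|^2$, by a constant $C'$ depending only on $\beta,\mu_w,\mu_y,a$.

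Now $Pu=0$ and $\|M_tu\|^2\ge\frac12-\|M_tu-u\|^2$. For $T\ge4C'$, the average of $\|(M_t-P)u\|^2$ over $t<T$ is therefore at least $1/4$. Sum over the $m$ vectors in (26). ■

**Theorem 3.** (**Sharpness and separation**) *In the setting of this section, let $T\ge T_0$.*

*(i) Let $\beta\ge\sqrt5$ and $a\le1/2$. There are arbitrarily large problems with integer coefficients and $\bar S\le2$ on which dual coupled diffusion has*

$$\mathrm{MSD}\ge\frac{\sigma^2}{4\big(3+\log_2(1/\alpha)\big)}.$$

*(ii) For every constraint matrix with $K\ge\|B\|^2T^2$, dual diffusion has*

$$\mathrm{MSD}\ge\frac{\sigma^2\operatorname{rank}B}{4K}.$$

**Proof:** For (i), divide a path into groups of $h=1+\lceil\log_2T\rceil$ agents. In each group impose $w_1=0$ and $w_{j+1}=2w_j$ for $j<h$. A two-agent sub-network contributes one positive eigenvalue to $\mathcal L$, equal to its link weight, so any weights in $[a,1)$ are allowed.

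The matrix $B$ is invertible. In each group, the unit vector proportional to $(1,2,\dots,2^{h-1})$ violates only the first constraint, by at most $2^{1-h}\le1/T$. Lemma 4 applies with $m=K/h$.

For (ii), there is one sub-network of size $K$. The left side of (25) is $\|Bu\|^2/K$, so every unit vector satisfies the condition. ■

For the chains in (i), $\|B\|\le3$ and $\operatorname{rank}B=K$. On large networks, the error is therefore $\Theta(\sigma^2/\log T)$ when the structure is used and at least $\sigma^2/4$ when it is ignored. The latter is a quarter of the error of discarding the constraints altogether. It persists when dual diffusion is given a complete graph and exact averaging. The cause is visible in (25): each constraint residual is diluted over all $K$ agents.

**Remark 2. (The hypotheses are needed)** Theorem 2(i) fails for arbitrary real coefficients. On disjoint pairs, impose $w_1+w_2=0$ and $w_1+(1+1/T)w_2=0$. The vectors $(1,-1)/\sqrt2$ satisfy (25), so $\mathrm{MSD}\ge\sigma^2/8$.

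Without independence, no algorithm using one round per iteration has a size-free guarantee. Impose $w_k=w_{k+1}$ on a path with an even number $K\ge4T$ of agents. Give the first half a common datum $\pm\sigma/2$, redrawn uniformly every $T$ iterations, and give the second half zero. With the same costs, the solution is half of that datum. At least $K/4$ agents cannot hear of it during its period, so $\mathrm{MSD}\ge\sigma^2/64$. ■

## V. Arbitrary Real Coefficients

The first example in Remark 2 defeats the recursion, although two neighbors could solve it by exchanging their data. We now ask what communication distance alone permits.

Consider one draw of $\theta$. A *$T$-round procedure* may be designed with knowledge of the network, the constraints, the functions $J_k(\cdot;\cdot)$ and the data distribution. Messages and computation are unrestricted. Its output $\hat w_k$ may depend on the realized data only through $\{\theta_\ell:d(k,\ell)\le T\}$. Let

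$$\mathcal R_T=\inf\ \frac1K\,\mathbb E\|\hat w-w^\star(\theta)\|^2,$$

where the infimum is over these procedures.

We call the constraints *randomly signed* if $B_{e,k}=\xi_{e,k}\widehat B_{e,k}$. Here the $\widehat B_{e,k}$ are arbitrary fixed real matrices, and the $\xi_{e,k}$ are independent uniform signs, independent of the data. By conditioning, this covers independent blocks with any symmetric distributions.

**Lemma 5.** (**Total interaction distance**) *For randomly signed constraints on connected sub-networks of any network, the blocks of $P=\Pi_{\ker B}$ satisfy*

$$\mathbb E_B\sum_{k,\ell}d(k,\ell)\,\|P_{k\ell}\|_F^2\le\frac12\sum_{e=1}^ES_e(N_e-1).\tag{27}$$

**Proof:** Choose a spanning tree in each $\mathcal C_e$. For a tree link $f=(e,\{k,\ell\})$, put $\epsilon_f=\xi_{e,k}\xi_{e,\ell}$. These signs are independent and uniform. They determine each constraint up to an overall sign, so they determine $P$. Expand

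$$P(\epsilon)=\sum_F\widehat P(F)\prod_{f\in F}\epsilon_f,$$

where $F$ ranges over sets of tree links.

Fix an agent $j$ and reverse $\xi_{e,j}$ for all $e\in\mathcal E_j$. This reverses exactly the signs of the tree links incident to $j$. It also reflects the $j$th block of $\ker B$. For $k\ne\ell$, it therefore negates $P_{k\ell}$ if $j\in\{k,\ell\}$ and otherwise leaves it unchanged.

It follows that $\widehat P_{k\ell}(F)$ vanishes unless $k$ and $\ell$ are exactly the odd-degree vertices of the multigraph $F$. Such an $F$ contains a path from $k$ to $\ell$, so $|F|\ge d(k,\ell)$. By Parseval's identity, the left side of (27) is at most

$$\sum_F|F|\,\|\widehat P(F)\|_F^2=\frac14\sum_f\mathbb E_B\|P(\epsilon)-P(\epsilon^f)\|_F^2,$$

where $\epsilon^f$ has the sign of $f$ reversed.

Reversing a link of tree $e$ changes only constraint $e$. Both kernels therefore have codimension at most $S_e$ in the kernel of the remaining constraints. The difference of their projectors is thus a difference of two projectors of rank at most $S_e$, and its squared Frobenius norm is at most $2S_e$. Summing over the tree links proves (27). ■

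Equality holds for one scalar constraint $w_1\pm w_K=0$ whose sub-network is a path of $K$ agents.

**Theorem 4.** (**Optimal order in the number of rounds**) *Suppose Assumptions 1 and 3 hold, the network and its sub-networks are connected, and the constraints are feasible. The coefficients may be any real numbers. Let $T\ge1$ be an integer.*

*(i) With $C$ depending only on $\nu$ and $\delta$,*

$$\mathcal R_T\le C\sigma^2\big(\chi\bar S/T\big)^\gamma,$$

*where $\chi=\log(K+1)$ in general and $\chi=1$ for planar networks.*

*(ii) If $J_k=\frac12w_k^{\mathsf T}R_kw_k-\theta_k^{\mathsf T}w_k$ with fixed $R_k\succeq\nu I$, and the constraints are randomly signed with $b=0$, then on every network*

$$\mathbb E_B\,\mathcal R_T\le\frac{\sigma^2\bar S}{2\nu^2T}.$$

*(iii) For every positive integer $\bar S$, there are arbitrarily long paths with problems of the form in (ii), with $R_k=I$ and $\theta\sim\mathcal N(0,\sigma^2I)$, such that for every choice of signs*

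$$\mathcal R_T\ge\frac{\sigma^2\bar S}{16T}.$$

**Proof:** (i) We use the low-diameter decomposition theorem. A graph with nonnegative link weights can be partitioned into clusters of diameter at most $T$ in the hop metric, so that links between clusters carry an $O(\chi/T)$ fraction of the total weight. See [19] for general graphs and [20] for planar graphs.

Choose a spanning tree of each $\mathcal C_e$, and add weight $S_e$ to each of its links. The total weight is at most $N$. Any sub-network meeting two clusters has a cut tree link. Hence only $O(\chi N/T)$ scalar constraints are not contained in a cluster.

Let $\hat w$ minimize $\mathcal J(w;\theta)-\bar g^{\mathsf T}w$ subject to the constraints contained in clusters. This problem separates over clusters, so it defines a $T$-round procedure.

Let $Z\supseteq\ker B$ be the kernel of the retained constraints. Then $\hat w-w^\star\in Z$ and $\nabla\mathcal J(\hat w;\theta)-\bar g\perp Z$. Strong convexity gives

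$$\nu\|\hat w-w^\star\|^2\le(\bar g-g^\star)^{\mathsf T}(\hat w-w^\star).$$

Since $\bar g-g^\star\perp\ker B$, we obtain $\nu\|\hat w-w^\star\|\le\|\Pi_{Z\ominus\ker B}(g^\star-\bar g)\|$. This subspace has dimension $O(\chi N/T)$, and Lemma 1 finishes the proof.

(ii) Let $R=\mathrm{blkdiag}\{R_k\}$, and let $P$ project onto $\ker(BR^{-1/2})$. Then $w^\star=M\theta$ with $M=R^{-1/2}PR^{-1/2}$. The matrix $BR^{-1/2}$ is also randomly signed.

Agent $k$ evaluates $\sum_\ell M_{k\ell}\theta_\ell$, replacing data farther than $T$ hops away by their means. Both cases of Assumption 3 imply $\operatorname{Cov}(\theta)\preceq\sigma^2I$. The total mean-square error is therefore at most

$$\frac{\sigma^2}{\nu^2}\sum_{d(k,\ell)>T}\|P_{k\ell}\|_F^2.$$

By Lemma 5, its expectation is at most $\sigma^2N/(2\nu^2T)$.

(iii) Divide a path into groups of $4T$ agents, and take $w_k\in\mathbb R^{\bar S}$. Impose $\sum_k\xi_kw_k=0$ in each group. Then

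$$w_k^\star=\theta_k-\frac{\xi_k}{4T}\sum_{\ell\text{ in the group}}\xi_\ell\theta_\ell.$$

At least $2T-1\ge T$ members of the group are more than $T$ hops from $k$. Given all data available to $k$, the total conditional variance of $w_k^\star$ is at least $T\sigma^2\bar S/(4T)^2$. ■

## VI. Conclusion

With independent data and bounded integer or generic coefficients, dual coupled diffusion is scalable in steady state. When the combination weights are bounded below, its average tracking error tends to zero with the drift, uniformly over all networks with a bounded number of dual variables per agent. The conditioning of the constraints does not enter. For unrestricted procedures and Gaussian data, the worst-case error after $T$ rounds has order $\bar S/T$, up to a factor $\log K$ that we removed in two settings.

The bounds concern averages over agents. They do not give exact feasibility or control the worst agent, and the transient from an arbitrary initialization may depend on the network. We do not claim that the exponents $\gamma=1/2$ and $1/5$ are sharp. It remains open whether $\log K$ can always be removed from Theorem 4(i). It is also open whether another method with short dual messages can make (23) polynomial in $\alpha$ on every network.

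## References

[1] S. A. Alghunaim, K. Yuan, and A. H. Sayed, "Dual coupled diffusion for distributed optimization with affine constraints," in *Proc. IEEE Conference on Decision and Control*, 2018.

[2] S. A. Alghunaim, K. Yuan, and A. H. Sayed, "A proximal diffusion strategy for multi-agent optimization with sparse affine constraints," *IEEE Transactions on Automatic Control*, 2020. arXiv:1810.02124.

[3] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020, 2024.

[4] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479, 2026.

[5] E. Obzherin *et al.*, "Decentralized optimization with cross-coupled mixed affine constraints," arXiv:2609.33021, 2026.

[6] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Transactions on Signal Processing*, vol. 62, 2014.

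[7] K. Yuan, W. Xu, and Q. Ling, "Can primal methods outperform primal-dual methods in decentralized dynamic optimization?" *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[8] P. Rebeschini and S. Tatikonda, "Locality in network optimization," *IEEE Transactions on Control of Network Systems*, vol. 6, 2019.

[9] R. Brown, F. Rossi, K. Solovey, M. T. Wolf, and M. Pavone, "On local computation for optimization in multi-agent systems," arXiv:2002.12313, 2020.

[10] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM Journal on Optimization*, vol. 32, 2022.

[11] F. Garin and S. Zampieri, "Mean square performance of consensus-based distributed estimation over regular geometric graphs," *SIAM Journal on Control and Optimization*, vol. 50, 2012.

[12] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM Journal on Mathematics of Data Science*, vol. 2, 2020.

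[13] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geometric and Functional Analysis*, vol. 4, pp. 455–481, 1994.

[14] G. Elek, "Betti numbers are testable," arXiv:0907.5302, 2009.

[15] S. Chatterjee, "Spin glass phase at zero temperature in the Edwards–Anderson model," arXiv:2301.04112, 2023.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[18] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," *International Mathematics Research Notices*, 2018.

[19] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *Proc. IEEE FOCS*, 1996.

[20] P. Klein, S. A. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *Proc. ACM STOC*, 1993.
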